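# THE EXACT RATE OF CONVERGENCE OF THE BAUM WELCH ALGORITHM FOR MAXIMUM LIKELIHOOD AND QUADRATICALLY PENALIZED MAXIMUM LIKELIHOOD ESTIMATION OF MIXTURE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Baum Welch algorithm for maximizing a product of nonnegative linear forms over a simplex, with or without a convex quadratic penalty, from any interior starting point. The known general bound for the error in the log likelihood after $t$ steps is $O(1/t)$. We prove that on every fixed problem, whatever its rank, the error is $(\kappa+o(1))/t^2$. The constant $\kappa$ is the value of an explicit quadratic program, and it vanishes exactly when the convergence is geometric. For unpenalized problems of full column rank we give a bound of order $(\log t)^2/t^2$, valid at every step, whose constant is polynomial in the size and conditioning of the matrix. The logarithmic factor in this bound cannot be reduced. For log concave homogeneous polynomials of degree $n\ge2$ with nonnegative coefficients, and no penalty, the sharp rate is $t^{-n/(n-1)}$.

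## BACKGROUND

### 1. Field

This paper concerns the computation of the weights of a kernel density estimator or finite mixture and, in particular, the speed of the hill climbing iterations used for that purpose.

### 2. Background Description

Suppose that a density is sought as a nonnegative combination of $k$ given functions, and let $A_{ij}$ be the value of the $j$-th function at the $i$-th of $n$ observations. Throughout, $A$ is an $n\times k$ matrix with nonnegative elements and no zero row or column, $Q$ is a symmetric positive semi-definite $k\times k$ matrix, and $b\in\operatorname{int}R^k_+$. We write $Z_n=\{1,\dots,n\}$, $e=(1,\dots,1)^T$ and $\Pi(y)=\prod_i y_i$. Products, quotients and logarithms of vectors are taken coordinatewise. The problem is to maximize

$$F(x)=\frac1n\log\Pi(Ax)-\frac12x^TQx \tag{1}$$

over $S^k(b)=\{x\in R^k_+:b^Tx=1\}$. We abbreviate $S^k(e)$ to $S^k$ and set

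$$g(x)=\frac1nA^T(Ax)^{-1},\qquad h(x)=Qx+(1-x^TQx)\,b. \tag{2}$$

Given $x^t\in\operatorname{int}S^k(b)$, form the probability vector $y^t=x^t\cdot g(x^t)$. The next iterate $x^{t+1}$ is the unique maximizer of $(y^t)^T\log v-\frac12v^TQv$ over $v\in\operatorname{int}S^k(b)$. By Lagrange multipliers,

$$x^{t+1}\cdot h(x^{t+1})=x^t\cdot g(x^t). \tag{3}$$

The error is $E(x)=\max_{S^k(b)}F-F(x)$, and $E_t=E(x^t)$.

Two cases of (3) are studied in C. A. Micchelli and P. A. Olsen, U.S. Patent 6,374,216 B1, 2002. When $Q=0$ and $b=e$ it is the Baum Welch algorithm. Their Theorem 10 asserts its convergence to the maximum when $A$ has rank $k$. When $A=K$ is a positive definite kernel matrix and $Q=K/n$, it is their update for the penalized likelihood. Their Theorem 4 asserts that this update increases the objective. Neither theorem gives a rate.

For $Q=0$ the rank hypothesis is known to be unnecessary for convergence, see I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, 1984; cf. T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory* 30, 1984. The best general rate known to us is $E_t\le(\log k)/t$ from the center of the simplex, see A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Braz. J. Probab. Stat.* 6, 1992; R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601. For recent related work see C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework," arXiv:2610.16335; T. Modrzyk, E. Bretin and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579.

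Finer information is available under additional hypotheses. Geometric convergence at a nondegenerate interior maximum is classical, cf. A. P. Dempster, N. M. Laird and D. B. Rubin, *J. Royal Statist. Soc.* B 39, 1977. The division of coordinates into three types used below, and the link between the degenerate type and $1/t$ convergence of the iterates, appear for the channel capacity algorithm in K. Nakagawa, Y. Takei, S. Hara and K. Watabe, "Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula," *IEEE Trans. Inform. Theory* 67, 2021. Comparable local rates for mirror descent, under a second order sufficient condition, are in W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness," *SIAM J. Optim.* 34, 2024.

We also borrow two ideas from the study of gradient descent on exponential losses. One is that a quadratic program governs the asymptotics. The other is to compare the iterates with a point at distance of order $\log t$. See D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.* 19, 2018; Z. Ji and M. Telgarsky, "Risk and parameter convergence of logistic regression," arXiv:1803.07300.

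## SUMMARY

We determine the rate of the iteration (3) as it stands, from any interior starting point.

1. For all $A$, $Q$ and $b$ as above, the iterates converge to a maximizer and $t^2E_t\to\kappa$. The constant $\kappa$ is given by (10) and does not depend on the starting point. If $\kappa=0$ the convergence is geometric. Otherwise the distance to the limit has exact order $1/t$ (Theorems 1 and 2). No rank, uniqueness or strict complementarity hypothesis is made.

2. Suppose that $Q=0$, $b=e$ and $A$ has rank $k\ge2$, which is the setting of Theorem 10 of Micchelli and Olsen. Scale each row to have largest element one, and let $\sigma$ be the least singular value of $A/\sqrt n$. From the center of the simplex,
$$E_t\le\frac{13k}{\sigma^2}\,\frac{(40n\log k+\log t)^2}{t^2},\qquad t\ge1.$$
This bound involves neither the smallest positive optimal weight nor a complementarity gap. Its order in $t$ is optimal, already for well conditioned $3\times3$ matrices (Theorems 3 and 4).

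3. For a log concave homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients, the unpenalized algorithm has error $O(t^{-n/(n-1)})$, and this exponent is attained (Theorem 5). Thus the exponent two does not follow from log concavity alone.

Some dependence on the matrix is unavoidable in any rate better than $1/t$. Indeed, for $t\ge2$ the single row $A=(1,\,1-1/t)$, with no penalty and $x^0=e/2$, gives $x_2^t\ge1/5$ and so $E_t\ge1/(5t)$. For badly conditioned kernels the faster rate may therefore set in late. Our results concern this particular iteration, and we do not claim that it outperforms Newton type methods.

## DETAILED DESCRIPTION

### Penalized Maximum Likelihood Estimation

In this section and the next, constants may depend on $A,Q,b$ and $x^0$. The euclidean norm is written $|\cdot|$.

Let $X^*$ be the set of maximizers of $F$. The function $F$ is strictly concave in the pair $(Ax,Q^{1/2}x)$, so the vectors $Ax^*>0$ and $Qx^*$ are the same for all $x^*\in X^*$. Consequently,

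$$X^*=\{x\in S^k(b):Ax=Ax^*,\ Qx=Qx^*\}.$$

The vectors $g^*=g(x^*)$ and $h^*=h(x^*)$ are also independent of $x^*$, as are the matrices

$$G=\frac1nA^T\operatorname{diag}(Ax^*)^{-2}A,\qquad H=G+Q.$$

The optimality conditions say that $0<g^*\le h^*$, with equality on the support of every maximizer. We divide $Z_k$ into three sets:

- $J_+$ is the union of the supports of the maximizers;
- $J_-=\{j:g_j^*<h_j^*\}$;
- $J_0$ consists of the remaining, degenerate, indices.

Put $\psi(r)=r-\log(1+r)$. For $x\in S^k(b)$ with $Ax>0$, let $\delta=x-x^*$ and $r=A\delta/Ax^*$. Since $b^T\delta=0$ and $(h^*-g^*)^Tx^*=0$, we have

$$E(x)=(h^*-g^*)^Tx+\frac1n\sum_{i\in Z_n}\psi(r_i)+\frac12\delta^TQ\delta. \tag{4}$$

Moreover, $\psi(r)\ge r^2/(2+2|r|)$ for $r>-1$, and the $r_i$ are bounded on the simplex. Hence $E(x)\ge c(|A\delta|^2+|Q\delta|^2)$ with $c>0$.

We now use Hoffman's theorem: the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant, depending only on the system, times the largest violation. See A. J. Hoffman, *J. Res. Nat. Bur. Standards* 49, 1952. It gives, with a new $c>0$,

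$$E(x)\ge c\operatorname{dist}(x,X^*)^2,\qquad x\in S^k(b). \tag{5}$$

For probability vectors let $I(u,v)=\sum_ju_j\log(u_j/v_j)$. When $Q=0$, the next lemma is the inequality behind the results of Csiszár and Tusnády and of Iusem, cited above.

**Lemma 1:** *The sequence $E_t$ is nonincreasing. For every $x^*\in X^*$, with $y^*=x^*\cdot g^*$,*

$$I(y^*,y^t)-I(y^*,y^{t+1})\ge E_{t+1}. \tag{6}$$

**Proof:** Put $v=x^{t+1}$. Jensen's inequality gives
$$\frac1n\log\frac{\Pi(Av)}{\Pi(Ax^t)}\ge(y^t)^T\log\frac v{x^t}.$$
The maximizing property of $v$ then yields $F(v)\ge F(x^t)$.

Next, let $\pi_{ij}=A_{ij}/(ng_j^*(Ax^*)_i)$. Then $\sum_i\pi_{ij}=1$, $\sum_jy_j^*\pi_{ij}=1/n$, and
$$\frac{g_j(v)}{g_j^*}=\sum_i\pi_{ij}\frac{(Ax^*)_i}{(Av)_i}.$$
By Jensen's inequality again,

$$\sum_jy_j^*\log\frac{g_j(v)}{g_j^*}\ge\frac1n\log\frac{\Pi(Ax^*)}{\Pi(Av)}. \tag{7}$$

This holds for every positive $v$. For our $v$, equation (3) shows that $h(v)>0$, and

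$$\sum_jy_j^*\log\frac{h_j(v)}{g_j^*}\le(x^*)^Th(v)-1=(x^*-v)^TQv\le\tfrac12(x^*)^TQx^*-\tfrac12v^TQv.$$

Since $y^{t+1}/y^t=g(v)/h(v)$, subtracting this from (7) proves (6). ∎

**Theorem 1:** *For every $x^0\in\operatorname{int}S^k(b)$, the iterates (3) converge to a maximizer $x^\infty$ whose support is $J_+$. Moreover, $E_t=O(t^{-2})$ and $\operatorname{dist}(x^t,X^*)=O(t^{-1})$.*

**Proof:** By (6) we have $E_t\to0$. By (5), every limit point lies in $X^*$ and $g(x^t)\to g^*$. Let $x^\infty$ be a limit point. The nonincreasing sequence $I(x^\infty\cdot g^*,y^t)$ tends to zero along a subsequence, and hence tends to zero. Therefore $x^t=y^t/g(x^t)\to x^\infty$.

Now apply (6) to a maximizer with support $J_+$, which exists because $X^*$ is convex. Since $I(y^*,y^t)$ is bounded, $\inf_ty_j^t>0$ for $j\in J_+$. This identifies the support of $x^\infty$.

Set $\Phi_t=\min\{I(x^*\cdot g^*,y^t):x^*\in X^*\}$. By (6), $\Phi_t-\Phi_{t+1}\ge E_{t+1}$. Choosing the maximizer nearest to $x^t$, we get

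$$\Phi_t\le\sum_{j\in J_+}\frac{y_j^*}{y_j^t}(y_j^*-y_j^t)\le C\operatorname{dist}(x^t,X^*). \tag{8}$$

Here we used that $x\mapsto x\cdot g(x)$ is Lipschitz on any part of the simplex where $Ax$ is bounded away from zero. Thus $\Phi_t^2\le C'E_t$ by (5), and

$$t\,\Phi_{2t}^2\le C'\,t\,E_{2t}\le C'\Phi_t. \tag{9}$$

The numbers $a_m=2^m\Phi_{2^m}$ therefore satisfy $a_{m+1}^2\le4C'a_m$, so they are bounded. By monotonicity $\Phi_t=O(1/t)$. The remaining assertions follow from (9) and (5). ∎

### The Exact Rate

Let $q$ be the vector which equals $g^*$ on $J_0$ and vanishes elsewhere. Introduce the cone

$$\mathcal C=\{z\in R^k:\ b^Tz=0,\ \ z_j\ge0\text{ for }j\in J_0,\ \ z_j=0\text{ for }j\in J_-\}$$

and the constant

$$\kappa=\max\{q^Tz-\tfrac12z^THz:\ z\in\mathcal C\}. \tag{10}$$

To see that the maximum exists, take $z\in\mathcal C$. The vector $x^\infty+sz$ lies in $S^k(b)$ for small $s>0$. Its distance from $X^*$ is at least $sz_j$ for each $j\in J_0$, and by (4) its error is $\frac12s^2z^THz+O(s^3)$. Letting $s\to0$ in (5) gives $(q^Tz)^2\le Cz^THz$ on $\mathcal C$. So the objective in (10) is bounded above. A quadratic function bounded above on a nonempty polyhedron attains its supremum, see M. Frank and P. Wolfe, *Naval Res. Logist. Quart.* 3, 1956.

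If $J_0$ is empty, then $q=0$ and $\kappa=0$. If $j\in J_0$ and $e^j$ is the $j$-th coordinate vector, a small positive multiple of $e^j-b_jx^\infty$ shows that $\kappa>0$.

**Theorem 2:** *For every $x^0\in\operatorname{int}S^k(b)$,*

$$\lim_{t\to\infty}t^2E_t=\kappa,\qquad\lim_{t\to\infty}t\sum_{j\in J_0}g_j^*x_j^t=2\kappa.$$

*If $J_0$ is empty, then $E_t$ and $|x^t-x^\infty|$ tend to zero geometrically. Otherwise $|x^t-x^\infty|$ has exact order $1/t$.*

For the proof we first show that the coordinates in $J_+$ are driven by the others. Set

$$u^t=x^{t+1}-x^t,\qquad d^t=g(x^t)-h(x^{t+1}),\qquad\eta_t=\sum_{j\notin J_+}|u_j^t|.$$

Let $w^t$ equal $u^t$ on $J_+$ and vanish elsewhere. Equation (3) becomes

$$u^t=x^t\cdot d^t/h(x^{t+1}). \tag{11}$$

**Lemma 2:** *There are a norm on the vectors supported in $J_+$ and constants $\theta<1$ and $C$ such that, for all large $t$,*

$$\|w^t\|\le\theta\|w^{t-1}\|+C(\eta_t+\eta_{t-1}).$$

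**Proof:** Let $\Lambda$ be the diagonal matrix with elements $g_j^*/x_j^\infty$ for $j\in J_+$ and zero elsewhere. For $w$ supported in $J_+$, the Cauchy Schwarz inequality gives
$$(Aw)_i^2\le(Ax^\infty)_i\sum_{j\in J_+}A_{ij}w_j^2/x_j^\infty.$$
Hence $w^TGw\le w^T\Lambda w$, and we may define a norm and a seminorm on such vectors by

$$\|w\|^2=w^T(\Lambda+Q)w,\qquad[w]^2=w^T(\Lambda-G)w=\|w\|^2-w^THw.$$

Consider the space of vectors supported in $J_+$ with $b^Tw=0$. Let $V_0$ be the subspace on which $Aw=0$ and $Qw=0$, and let $V_1$ be its $\Lambda$-orthogonal complement in this space. The form $w^THw$ is positive definite on $V_1$. So there is a $\theta_0<1$ with $[w]\le\theta_0\|w\|$ on $V_1$.

By (11), on the coordinates in $J_+$,

$$d^t=\Lambda w^t+o(|w^t|). \tag{12}$$

For $\tau\in V_0$, formula (2) shows that $\tau^Td^t=0$, and so $\tau^T\Lambda w^t=o(|w^t|)$. Also $b^Tu^t=0$, so $b^Tw^t=O(\eta_t)$. Thus the distance from $w^t$ to $V_1$ is $o(|w^t|)+O(\eta_t)$, and

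$$[w^t]\le(\theta_0+o(1))\|w^t\|+O(\eta_t). \tag{13}$$

Let $\epsilon_t$ stand for any quantity of size $o(1)(|w^t|+|w^{t-1}|)+O(\eta_t+\eta_{t-1})$. The Jacobian of $g$ at $x^\infty$ is $-G$, so

$$d^t-d^{t-1}=-Gw^{t-1}-Qw^t+\nu_tb+\epsilon_t,$$

with a scalar $\nu_t=O(|w^t|+\eta_t)$. Since $b^Tw^t=O(\min\{|w^t|,\eta_t\})$, we have $\nu_tb^Tw^t=O(|w^t|\eta_t)$. Taking the inner product with $w^t$ and using (12), we obtain

$$\|w^t\|^2=(w^t)^T(\Lambda-G)w^{t-1}+|w^t|\epsilon_t\le\|w^t\|\big([w^{t-1}]+\epsilon_t\big).$$

If $w^t\neq0$, divide by $\|w^t\|$ and apply (13) at $t-1$. This proves the lemma for any $\theta\in(\theta_0,1)$. ∎

**Proof of Theorem 2:** For $j\in J_-$ we have $x_j^{t+1}/x_j^t\to g_j^*/h_j^*<1$, so these coordinates decay geometrically. If $J_0$ is empty, then $\eta_t$ decays geometrically, and by Lemma 2 so does $u^t$. Summing over $t$ and using (4) proves the theorem in this case.

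Suppose now that $J_0$ is not empty. For $j\in J_0$, Theorem 1 shows that $x_j^t$ and $d_j^t$ are both $O(1/t)$. Hence $\eta_t=O(t^{-2})$ by (11). Lemma 2 and (12) give

$$|u^t|=O(t^{-2}),\qquad d_j^t=O(t^{-2})\quad(j\in J_+). \tag{14}$$

It follows that the vectors $z^t=t(x^t-x^\infty)$ are bounded and that $z^{t+1}-z^t=O(1/t)$.

Form $\tilde z^t$ from $z^t$ by setting the coordinates in $J_-$ to zero and adding $(\sum_{j\in J_-}b_jz_j^t)x^\infty$. Then $\tilde z^t\in\mathcal C$, it agrees with $z^t$ on $J_0$, and $\tilde z^t-z^t$ decays geometrically.

Let $\bar z$ be a maximizer in (10), so that

$$(z-\bar z)^T(H\bar z-q)\ge0,\qquad z\in\mathcal C. \tag{15}$$

The choices $z=0$ and $z=2\bar z$ show that $q^T\bar z=\bar z^TH\bar z=2\kappa$. Put $v^t=\tilde z^t-\bar z$ and

$$\beta_t=(v^t)^T(H\tilde z^t-q)=(v^t)^THv^t+(v^t)^T(H\bar z-q). \tag{16}$$

Both terms on the right are nonnegative. We shall prove that $\beta_t\to0$.

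On $J_+\cup J_0$ we have $g^*=h^*$. On these coordinates, Taylor's formula and (14) give
$$d^t=-t^{-1}H\tilde z^t+\nu_t'b+O(t^{-2})$$
for some scalar $\nu_t'$. The vector $v^t$ is bounded, vanishes on $J_-$ and is orthogonal to $b$. Using (14) once more, we find that

$$\sum_{j\in J_0}v_j^td_j^t=-\frac1t(v^t)^TH\tilde z^t+O(t^{-2}). \tag{17}$$

For $j\in J_0$ and $t\ge1$ we have $z_j^t=tx_j^t>0$, and (11) gives

$$\frac{z_j^{t+1}}{z_j^t}=1+\frac1t+\frac{d_j^t}{g_j^*}+O(t^{-2}).$$

Consider the sequence
$$U_t=\sum_{j\in J_0}g_j^*(z_j^t-\bar z_j\log z_j^t),$$
which is bounded below. The last formula and (17) yield

$$U_{t+1}-U_t=\sum_{j\in J_0}v_j^t\Big(\frac{g_j^*}t+d_j^t\Big)+O(t^{-2})=-\frac{\beta_t}t+O(t^{-2}).$$

Therefore $\sum_t\beta_t/t<\infty$.

We also have $\beta_{t+1}-\beta_t=O(1/t)$. So if $\beta_t\ge a>0$, then $\beta_s\ge a/2$ for $t\le s\le(1+ca)t$, where $c>0$ is fixed. Such a block contributes to the series at least a positive amount independent of $t$. This cannot happen for arbitrarily large $t$, and so $\beta_t\to0$.

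By (16), it follows that $Hv^t\to0$ and then that $q^Tv^t\to0$. Thus $q^Tz^t\to2\kappa$ and $(z^t)^THz^t\to2\kappa$. The first of these is the second limit in the theorem. As $\kappa>0$ and $z^t$ is bounded, it also gives the exact order of $|x^t-x^\infty|$. Finally, the first term of (4) decays geometrically along the iterates, so
$$t^2E_t=\tfrac12(z^t)^THz^t+o(1)\to\kappa.\qquad∎$$

As an illustration, take $Q=0$, $b=e$ and

$$A=\begin{pmatrix}1&2\\1&0\end{pmatrix}.$$

With $x^t=(1-s_t,s_t)^T$ the iteration reads $s_{t+1}=s_t/(1+s_t)$. Hence $s_t\sim1/t$ and $E_t=-\frac12\log(1-s_t^2)\sim1/(2t^2)$. Here $J_0=\{2\}$, and (10) gives $\kappa=\max_{s\ge0}(s-s^2/2)=1/2$, in agreement with the direct computation.

### Maximum Likelihood Estimation

The constants in the preceding proofs deteriorate when a positive optimal weight, or a positive gap $h_j^*-g_j^*$, is small. For unpenalized problems of full column rank we can remove both dependences.

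In this section $Q=0$, $b=e$ and $A$ has rank $k\ge2$. The maximizer $x^*$ is then unique and $G$ is invertible. Scaling the rows of $A$ changes neither the iterates, nor $E$, nor $G$, so we arrange that $Ax^*=e$. Let $a_i^T$ be the rows, so that $G=\frac1n\sum_ia_ia_i^T$, and define

$$\Gamma=\max_{z\ne0}\frac{|z|_1^2}{z^TGz},\qquad\mu=\max_{i\in Z_n}a_i^TG^{-1}a_i,\qquad L=\max_{j\in Z_k}\log\frac1{x_j^0}.$$

The choice $z=x^*$ shows that $\Gamma\ge1$. The numbers $a_i^TG^{-1}a_i$ have mean $k$ and are at most $n$, so $k\le\mu\le n$. Also $L\ge\log k$, and hence $\mu L\ge1$.

When the rows are instead scaled to have largest element one, we have $Ax^*\le e$. Thus $z^TGz\ge\sigma^2|z|^2$ and $\Gamma\le k/\sigma^2$. The bound stated in the Summary is therefore a consequence of the next result.

**Theorem 3:** *Suppose that $Q=0$, $b=e$ and $A$ has rank $k\ge2$. For every $x^0\in\operatorname{int}S^k$ and every $t\ge1$,*

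$$E_t\le13\,\Gamma\,\frac{(40\mu L+\log t)^2}{t^2},\qquad|x^t-x^*|_1\le7\,\Gamma\,\frac{40\mu L+\log t}t.$$

**Proof:** The idea is that, in logarithmic coordinates, the algorithm is a gradient method up to summable errors.

Put $I_t=I(x^*,x^t)$. Here $g^*\le e$, with equality on the support of $x^*$. So (7), with $v=x^t$, gives $I_t-I_{t+1}\ge E_t$. Since $I_0\le L$,

$$\sum_{t\ge0}E_t\le L,\qquad E_t\le\frac L{t+1}. \tag{18}$$

Let $\delta^t=x^t-x^*$, $r^t=A\delta^t$, $\rho_t^2=(\delta^t)^TG\delta^t$ and $m_t=|r^t|_\infty$. The Cauchy Schwarz inequality gives $m_t^2\le\mu\rho_t^2$, and (4) gives $\rho_t^2\le2(1+m_t)E_t$. Thus
$$\frac{m_t^2}{1+m_t}\le2\mu E_t,$$
and in particular $m_t\le1+2\mu E_t$. Set $t_0=\lceil12\mu L\rceil\le13\mu L$. For $t\ge t_0$ the right hand side above is at most $1/6$, so

$$m_t\le\tfrac12,\qquad\rho_t^2\le3E_t,\qquad t\ge t_0. \tag{19}$$

Define

$$\lambda^t=g^*\cdot\log x^t,\qquad\omega=-g^*\cdot\log g^*,\qquad\varepsilon^t=g^*\cdot\log\frac{g(x^t)}{g^*}+G\delta^t.$$

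Then $0\le\omega\le e$, $\omega^Tx^*=0$, and

$$\lambda^{t+1}=\lambda^t-\omega-G\delta^t+\varepsilon^t. \tag{20}$$

With the weights $\pi_{ij}$ of Lemma 1 we have $(G\delta^t)_j=g_j^*\sum_i\pi_{ij}r_i^t$, and so

$$\varepsilon_j^t=g_j^*\Big(\log\sum_i\frac{\pi_{ij}}{1+r_i^t}+\sum_i\pi_{ij}r_i^t\Big).$$

This is nonnegative by Jensen's inequality. By $\log u\le u-1$ it is at most $\sum_i\pi_{ij}(r_i^t)^2/(1+r_i^t)$, which for $t\ge t_0$ is at most $2m_t^2\le6\mu E_t$.

At any step, a coordinate of $\lambda^t$ falls by at most $1+m_t\le2+2\mu E_t$. Moreover, $\lambda^t\le0$ and $\lambda^0\ge-Le$. In view of (18), we conclude that

$$|\lambda^{t_0}|_\infty\le29\mu L,\qquad\sum_{t\ge t_0}|\varepsilon^t|_\infty\le6\mu L. \tag{21}$$

Fix an integer $T\ge1$, put $\zeta=1/(kT)$, and for $t\ge t_0$ set

$$\xi^t=\lambda^t+(t-t_0)\omega-g^*\cdot\log(x^*+\zeta e).$$

Then $\xi^{t+1}=\xi^t-G\delta^t+\varepsilon^t$ and $|\xi^{t_0}|_\infty\le30\mu L+\log T$.

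For $a\ge0$ and $x>0$, the inequality $x\log(x/c)\ge x-c$, with $c=a+\zeta$, implies that

$$(x-a)\log\frac x{a+\zeta}\ge a\log\frac ax+x-a-\zeta.$$

Apply this with $x=x_j^t$ and $a=x_j^*$, multiply by $g_j^*$ and sum over $j$. Since $\omega^T\delta^t\ge0$, and since $1-(g^*)^Tx^t\le E_t$ by (4), we get

$$(\delta^t)^T\xi^t\ge I_t-E_t-\frac1T.$$

We now use the norm $\|v\|_*^2=v^TG^{-1}v$, for which $\|v\|_*\le\sqrt\Gamma\,|v|_\infty$ by duality. The last inequality and (19) give

$$\|\xi^t-G\delta^t\|_*^2=\|\xi^t\|_*^2-2(\delta^t)^T\xi^t+\rho_t^2\le\|\xi^t\|_*^2-2I_t+\frac2T+5E_t. \tag{22}$$

For $t_0\le t\le t_0+T$, define $Y_t\ge0$ by

$$Y_t^2=\|\xi^t\|_*^2+2\sum_{s=t_0}^{t-1}I_s+\sum_{s=t}^{t_0+T-1}\Big(\frac2T+5E_s\Big).$$

By (22) and the triangle inequality, $Y_{t+1}\le Y_t+\|\varepsilon^t\|_*$. Hence, by (18) and (21),

$$Y_{t_0+T}\le\sqrt\Gamma\,(30\mu L+\log T)+\sqrt{2+5L}+6\sqrt\Gamma\,\mu L\le\sqrt\Gamma\,(40\mu L+\log T).$$

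On the other hand, $I_t$ and $E_t$ are nonincreasing and $I_t\ge\sum_{s\ge t}E_s$, so

$$Y_{t_0+T}^2\ge2T\,I_{t_0+T}\ge2T^2E_{t_0+2T}.$$

For $t\ge2t_0$, choose $T=\lfloor(t-t_0)/2\rfloor$, which is at least $t/5$. This gives the first assertion. For $t<2t_0$ it follows from $E_t\le L/t\le26\mu L^2/t^2$.

For $t\ge t_0$, inequality (19) gives

$$|\delta^t|_1^2\le3\,\Gamma E_t, \tag{23}$$

which proves the second assertion. For $t<t_0$ its right hand side exceeds two, so it holds trivially. ∎

Theorem 2 shows that no logarithm appears for a fixed matrix. Nevertheless, it is needed in a bound that is uniform over a compact family of nonsingular matrices. For $0\le\alpha\le1/4$, put $\gamma=\alpha/(1-\alpha)$ and

$$A_\alpha=\begin{pmatrix}1-\gamma&5/4&2\\1&3/4&1\\1+\gamma&1&0\end{pmatrix}.$$

The determinant is $3(1+\gamma)/4$. The vector $x^*=(1-\alpha,0,\alpha)^T$ satisfies $A_\alpha x^*=e$. All column sums equal three, so $g(x^*)=e$ and $x^*$ is the maximizer. On this family $\mu=3$, while $\Gamma$ and $G^{-1}$ are bounded.

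**Theorem 4:** *There is a $c>0$ with the following property. For every sufficiently large $t$, the Baum Welch algorithm for $A_\alpha$ with $\alpha=(\log t)/(2t)$, started at $e/3$, satisfies*

$$|x^t-x^*|_1>\frac{\log t}{4t},\qquad E_t\ge c\,\frac{(\log t)^2}{t^2}.$$

**Proof:** The constants below are independent of $\alpha$ and $t$. Since $g^*=e$, we have $\omega=0$, and (20) and (21) give

$$\log x^t=-G\sum_{s=t_0}^{t-1}\delta^s+O(1).$$

Let $(R_1,R_2,R_3)$ be the third row of $G^{-1}$. As $-\delta_3^s\le\alpha$, we obtain

$$R_1\log x_1^t+R_2\log x_2^t+R_3\log x_3^t\le\alpha t+C. \tag{24}$$

At $\alpha=0$,

$$G=\begin{pmatrix}1&1&1\\1&25/24&13/12\\1&13/12&5/3\end{pmatrix},\qquad(R_1,R_2,R_3)=(2,-4,2).$$

So for small $\alpha$ we have $R_2\le-7/2$ and $0<R_3\le5/2$.

Suppose that $|x^t-x^*|_1\le\alpha/2$. Then $x_1^t\ge1/2$ and $x_2^t\le\alpha/2\le x_3^t$, and (24) implies that
$$\log(2/\alpha)\le\alpha t+C'.$$
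The left hand side is $(1-o(1))\log t$, while the right hand side is $\frac12\log t+C'$. This is a contradiction for large $t$, which proves the first inequality. The second follows from (23). ∎

### Log Concave Polynomials Instead of Products

Micchelli and Olsen base their convergence theorem on the log concavity of $\Pi(Ax)$. We end by finding the rate which this property alone guarantees.

Let $p$ be a homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients, which depends on each of its $k$ variables. In this section we put

$$g=\frac{\nabla p}{np},\qquad x^{t+1}=x^t\cdot g(x^t),\qquad E(x)=\frac1n\log\frac{\max_{S^k}p}{p(x)},$$

and $X^*$ is the set of maximizers of $p$ on $S^k$. The sequence $p(x^t)$ is nondecreasing, by L. E. Baum and J. A. Eagon, *Bull. Amer. Math. Soc.* 73, pp. 360–63, 1967.

**Theorem 5:** *Suppose, in addition, that $\log p$ is concave on $\operatorname{int}R_+^k$. For every $x^0\in\operatorname{int}S^k$ the iterates converge to a maximizer, and*

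$$E_t=O(t^{-n/(n-1)}),\qquad\operatorname{dist}(x^t,X^*)=O(t^{-1/(n-1)}),$$

*with constants depending on $p$ and $x^0$. Both orders are attained by $p(x)=(x_1+x_2)^n-x_2^n$.*

**Proof:** The function $p^{1/n}$ is positive, quasi-concave and homogeneous of degree one on the open orthant, so it is concave. Hence
$$p(z)^{1/n}\le p(x)^{1/n}g(x)^Tz,\qquad x>0,\ z\ge0.$$
Choose $z=x^*/g(x)$ with $x^*\in X^*$. Then $p(z)\le p(x)$.

Next, apply Jensen's inequality to the monomials of $p$, weighted by their values at $x^*$. Since $x^*\cdot g(x^*)=x^*$, this gives

$$\frac1n\log\frac{p(z)}{p(x^*)}\ge-\sum_jx_j^*\log g_j(x).$$

Combining the two inequalities, we obtain

$$I(x^*,x^t)-I(x^*,x^{t+1})\ge E_t. \tag{25}$$

As in Theorem 1, the iterates converge to a maximizer and stay bounded below on $J_+$, the union of the supports of the maximizers. As in (8), the quantity $\Phi_t=\min_{x^*\in X^*}I(x^*,x^t)$ is at most $C\operatorname{dist}(x^t,X^*)$.

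We need a substitute for (5). The polynomial $p$ is constant on the convex set $X^*$, and hence on its affine hull $\mathcal L$. So $X^*=S^k\cap\mathcal L$, and Hoffman's theorem gives
$$\operatorname{dist}(x,X^*)\le C_1\operatorname{dist}(x,\mathcal L),\qquad x\in S^k.$$

Fix $x^\circ\in X^*$ with support $J_+$, and let $2c_0$ be its least positive coordinate. Take $x\in S^k$ with $0<s=\operatorname{dist}(x,X^*)\le2c_0$. Write $x=x^*+sv$ with $x^*\in X^*$ and $|v|=1$, and put $\bar x=(x^*+x^\circ)/2$. Since $v_j\ge0$ off $J_+$, the point $\bar x+\tau v$ lies in $S^k$ for $0\le\tau\le c_0$.

The function
$$\varphi(\tau)=p(x^*)-p(\bar x+\tau v)$$
is a polynomial of degree at most $n$. It is nonnegative and nondecreasing on $[0,c_0]$, by the concavity of $p^{1/n}$. The point $\bar x+c_0v$ has distance at least $c_0/C_1$ from $\mathcal L$. By compactness, $\varphi(c_0)\ge c_1$ for some $c_1>0$ independent of $x$.

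All norms on polynomials of degree at most $n$ are equivalent. After rescaling the interval $[0,\tau]$, this gives

$$\varphi(c_0)\le C_n(c_0/\tau)^n\max_{[0,\tau]}|\varphi|=C_n(c_0/\tau)^n\varphi(\tau),\qquad0<\tau\le c_0.$$

At $\tau=s/2$ we have $\bar x+\tau v=(x+x^\circ)/2$, where $p$ is at least $p(x)$. Therefore $p(x^*)-p(x)\ge\varphi(s/2)\ge c_2s^n$. Thus $E(x)\ge c_3\operatorname{dist}(x,X^*)^n$ near $X^*$.

Together with (25), this shows for large $t$ that
$$t\,\Phi_{2t}^n\le C\,t\,E_{2t}\le C\,\Phi_t.$$
The numbers $a_m=2^{m/(n-1)}\Phi_{2^m}$ therefore satisfy $a_{m+1}^n\le C'a_m$ for large $m$, so they are bounded. Hence $\Phi_t=O(t^{-1/(n-1)})$, and both upper bounds follow.

Finally, let $p=(x_1+x_2)^n-x_2^n$. For $x\ge0$ and $w\ge0$, the inequality $w\le p(x)^{1/n}$ is the convex condition $(w^n+x_2^n)^{1/n}\le x_1+x_2$. So $p$ is log concave. Its only maximizer on $S^2$ is $(1,0)^T$. With $x^t=(1-s_t,s_t)^T$,

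$$s_{t+1}=s_t\,\frac{1-s_t^{n-1}}{1-s_t^n}=s_t-s_t^n+O(s_t^{n+1}).$$

It follows that $s_{t+1}^{1-n}-s_t^{1-n}\to n-1$. Hence $s_t\sim((n-1)t)^{-1/(n-1)}$ and $E_t\sim s_t^n/n$, so both orders are attained. ∎
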